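# A SHORT PROOF OF THE TURNPIKE THEOREM FOR MANEUVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benjamin (1990) proved that, under finiteness, homogeneity, positive cycle and brute force assumptions, a collection of pieces can cross $\mathbf Z^m$ within a constant of minimum cost by repeating at most $m$ patterns of movement, joined by bounded maneuvers. We give a short proof that rests on one extremal choice and uses no linear programming. It shows more. Under finiteness and homogeneity alone, whenever a minimum cost trajectory exists, there is one that repeats at most $m$ patterns and makes only boundedly many other moves.

---

Suppose that a single piece on $\mathbf Z^1$ may advance two units at cost 2, or three units at cost 3. One optimal way to travel 24 units takes six short steps and four long ones, which we record as $(6,4)$. Three short steps can be exchanged for two long ones, in either direction, giving $(3,6)$ and $(9,2)$. Now assign the weight $(1+x_1)(1+x_2)$ to $(x_1,x_2)$. The original solution weighs 35, while its neighbors weigh 28 and 30. We shall see that whenever an exchange can be made in both directions, at least one direction lowers the weight. So the lightest optimal solution, here $(0,8)$, cannot use both kinds of step many times.

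The same observation proves the $m$-dimensional turnpike theorem of Benjamin (1990), which extends a phenomenon known for knapsack problems (Gilmore and Gomory 1966). The original proof decomposes closed walks into cycles, shows that the matrix of cycles has full rank, rounds a basic optimal solution of a linear program, and compares the result with a lower bound from that program. For the version in which only forward maneuvers are guaranteed, the argument is run again and completed by a sensitivity theorem of Mangasarian and Shiau (1987).

We instead take a lightest optimal walk and observe that it already has the turnpike form (Theorem 1). The only linear algebra needed is that dependent integer vectors satisfy an integer relation, and that at most $m$ vectors of $\mathbf Z^m$ are independent. Both versions of Benjamin's theorem then follow in a few lines (Theorems 2 and 3, numbered as in his paper). Theorem 1 also answers his question of when an exactly optimal trajectory has the turnpike property. The exchange idea comes from integer programming, notably Gomory (1969). We discuss this and other related work after the proof.

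## 1. EXACT TURNPIKE THEORY

### 1.1. Rules-for-Movement Assumptions

We use Benjamin's model. A *placement* $(X,\mathbf a)$ consists of a configuration $X$ of the pieces and a position $\mathbf a\in\mathbf Z^m$. A move leads from one placement to another and has an integer cost. Inequalities between vectors are coordinatewise, and $\mathbf N=\{0,1,2,\dots\}$.

**Finiteness.** No optimality is lost by restricting attention to a finite set $\mathscr C$ of configurations, each of which has finitely many moves.

**Homogeneity.** The moves available from $(X,\mathbf a)$, with their costs and displacements, are determined by $X$. Position, time and accumulated cost play no part.

**Positive Cycles.** A sequence of moves that ends in its starting configuration has nonnegative cost. The cost is positive if the position has changed.

**Brute Force Ability.** For each $\delta\in\mathbf Z^m$ there is a constant $c_\delta\ge0$ such that, for all $X,Y\in\mathscr C$, some sequence of moves leads from $(X,\mathbf a)$ to $(Y,\mathbf a+\delta)$ at cost at most $c_\delta$. We fix one such sequence for each $X,Y,\delta$ and call it a *brute force maneuver*.

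In the *weak* form of the last assumption, these maneuvers are guaranteed only for $\delta\ge\mathbf r$, where $\mathbf r\in\mathbf N^m$ is fixed.

### 1.2. The $\mathscr C$-Graph

Under finiteness and homogeneity, the rules are described by a finite directed graph, the $\mathscr C$-Graph. It has a node for each configuration and an arc for each move, with loops and parallel arcs allowed. Each arc carries a cost and a *progress* in $\mathbf Z^m$, namely the displacement of the move. For a walk $W$, let $c(W)$ and $\mathbf p(W)$ be the sums of these quantities over its arcs. A trajectory from $(\mathscr O,\mathbf 0)$ to $(\mathscr D,\mathbf z)$ is the same thing as a walk from $\mathscr O$ to $\mathscr D$ with progress $\mathbf z$. A walk is *optimal* if no walk with the same ends and progress is cheaper.

A *cycle* is a nonempty closed walk whose nodes are distinct, except that the last equals the first. We write $C^x$ for $x$ consecutive trips around $C$. These trips translate the configuration at which $C$ starts by $x\,\mathbf p(C)$.

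Let $v$ be the number of nodes. A cycle has at most $v$ arcs, so the set $A$ of progress vectors of cycles is finite. Let $n=|A|$. Every linearly dependent subset of $A$ satisfies a nontrivial linear relation with integer coefficients. Since there are finitely many subsets, we can fix an integer $H\ge1$ such that each dependent subset has such a relation with all coefficients in $[-H,H]$. Put
$$K=v(nH+1).$$

**Theorem 1 (Exact Turnpike Theorem).** *Assume finiteness and homogeneity. If there is an optimal walk from $\mathscr O$ to $\mathscr D$ with progress $\mathbf z$, then there is one of the form*
$$W_0\,C_1^{x_1}\,W_1\cdots C_k^{x_k}\,W_k,\qquad k\le m,\tag{1}$$
*where $C_1,\dots,C_k$ are cycles with linearly independent progress vectors, and the walks $W_0,\dots,W_k$ have at most $K$ arcs altogether.*

**Proof.** A *factorization* of a walk expresses it as a concatenation
$$B_1^{x_1}B_2^{x_2}\cdots B_\ell^{x_\ell},$$
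in which each $B_i$ is either a cycle, with $x_i\ge1$, or a single arc that is not a loop, with $x_i=1$. Every walk has a factorization, obtained by listing its arcs one at a time (a loop is a cycle). The *weight* of a factorization is the positive integer $\prod_i(1+x_i)$. Among all factorizations of all optimal walks from $\mathscr O$ to $\mathscr D$ with progress $\mathbf z$, choose one of least weight $\omega$. It has two properties.

*(a) There is no nonzero integer vector $\mathbf u$, supported on the cycle factors, such that $\sum_i u_i\,\mathbf p(B_i)=\mathbf 0$ and $|u_i|\le x_i$ for all $i$.*

Otherwise, replace the exponents $\mathbf x$ by $\mathbf x+\mathbf u$ or by $\mathbf x-\mathbf u$, dropping any factor whose exponent becomes zero. Only the numbers of trips around cycles have changed, so both results are factorizations of walks from $\mathscr O$ to $\mathscr D$, and both walks have progress $\mathbf z$. Their costs average to the minimum cost, so both are optimal. But the product of the two weights is
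$$\prod_i\bigl((1+x_i)^2-u_i^2\bigr)<\omega^2,$$
so one of them is less than $\omega$, a contradiction.

*(b) Among any $v$ consecutive factors there is a cycle.*

Otherwise, these factors are $v$ arcs, none a loop, and they visit some node twice. Hence some $j\ge2$ consecutive ones form a cycle. Treating that cycle as a single factor replaces $2^j$ by $2$ in the weight, again a contradiction.

By (a), the cycle factors have distinct progress vectors, since otherwise we could take $\mathbf u$ with one entry $1$ and one entry $-1$. So there are at most $n$ of them. By (a) and the choice of $H$, those with $x_i\ge H$ have linearly independent progress vectors. So there are at most $m$ of these, and we take them as the powers in (1). The other cycle factors contribute at most $n(H-1)v$ arcs. By (b), there are fewer than $(n+1)v$ single-arc factors. These two bounds add up to $K$. ∎

### 1.3. Remarks and Earlier Work

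The constant $K$ does not depend on $\mathscr O$, $\mathscr D$, $\mathbf z$ or the costs. The bound $k\le m$ cannot be lowered. A single piece that moves by unit shifts needs a loop along each axis to reach $(d,\dots,d)$ when $d>K$.

Perturbing a solution by $\pm\mathbf u$ is the argument by which Gomory (1969) showed that the vertices of his corner polyhedra are irreducible. The product $\prod(1+x_i)$ appears there too, as a quantity to be bounded. Related exchanges bound the supports of solutions of integer programs (Eisenbrand and Shmonin 2006, Aliev et al. 2018).

Expressions like (1) are known in automata theory as linear path schemes. To (2010) proved a normal form, without costs, in which the number of repeated cycles is at most the dimension. He first extracts a short walk visiting all the nodes used, then applies a normal form for integer cones derived from Carathéodory's theorem, and then reattaches the cycles. Blondin et al. (2015, Lemmas 4 and 6) use a similar extraction and, in dimension two, reduce multiplicities by bounded integer relations as we do.

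For optimal walks with $m=1$, results of the same kind are due to Chrétienne (1984), as Benjamin notes, and to Bozga, Iosif and Konečný (2013) for walks of prescribed length. We have not seen Benjamin's 1989 dissertation, and we claim no priority for the statement of Theorem 1, which could also be assembled from the methods just cited.

Our contribution is the proof. The cycles stay where they are in the walk, so nothing has to be extracted or reattached. A single weight limits both the number of much-used cycles and the length of everything else.

## 2. TURNPIKES WITH BRUTE FORCE MANEUVERS

Benjamin's theorems concern *turnpike trajectories*, which are walks of the form
$$M_0\,C_1^{x_1}\,M_1\cdots C_m^{x_m}\,M_m.\tag{2}$$
Here each $M_i$ is a brute force maneuver, each $x_i\in\mathbf N$, and each $C_i$ is a cycle (or an empty walk, if $x_i=0$). Thus the pieces are maneuvered into a configuration, that configuration is translated $x_1$ times, the pieces are maneuvered into the next configuration, and so on. Below, a quantity is *bounded* if it has a bound depending only on the rules and their constants. In particular, for the destination $\mathbf z=d\mathbf b$, the bound depends on neither $d$ nor $\mathbf b$.

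Assume positive cycles and either form of brute force ability. If some walk from $\mathscr O$ to $\mathscr D$ has progress $\mathbf z$, then an optimal one exists. Indeed, appending a fixed maneuver from $\mathscr D$ to $\mathscr O$ closes up every such walk, so their costs are integers bounded below.

Theorem 1 therefore applies. By appending empty walks with exponent zero, we may suppose that $k=m$ in (1). We call $(W_0,C_1,W_1,\dots,C_m,W_m)$ the *pattern* of the optimal walk. Only finitely many patterns are possible.

**Theorem 2 ($m$-Dimensional Turnpike Theorem).** *Assume finiteness, homogeneity, positive cycles and brute force ability. For every $\mathbf z\in\mathbf Z^m$ there is a turnpike trajectory from $(\mathscr O,\mathbf 0)$ to $(\mathscr D,\mathbf z)$ whose maneuvers have bounded progress and cost, and whose total cost exceeds the minimum by a bounded amount.*

**Proof.** In the optimal walk (1), replace each $W_i$ by the brute force maneuver with the same ends and progress. This gives the form (2). The maneuvers and the change in cost are determined by the pattern, so they have only finitely many possibilities. ∎

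Under the weak assumption, the $W_i$ may make too little progress to be replaced in this way. We make up the deficit by borrowing a few trips from the cycles. For this we use the lemma of Dickson (1913): *every subset of $\mathbf N^m$ has finitely many minimal elements.* (Passing to subsequences one coordinate at a time shows that any infinite sequence in $\mathbf N^m$ has a nondecreasing subsequence, whereas distinct minimal elements are incomparable.)

**Theorem 3.** *With the weak form of brute force ability in place of the strong form, the conclusion of Theorem 2 holds for every $\mathbf z\ge(m+1)\mathbf r$. In particular, it holds for $\mathbf z=d\mathbf b$ when $\mathbf b>\mathbf 0$ and $d$ is sufficiently large.*

**Proof.** Since $\mathbf z\ge\mathbf r$, the destination is reachable, and we have an optimal walk (1). For $\mathbf y\in\mathbf N^m$, put
$$\delta(\mathbf y)=\sum_{i=0}^m\mathbf p(W_i)+\sum_{i=1}^m y_i\,\mathbf p(C_i)-m\mathbf r.$$
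The set $S=\{\mathbf y\in\mathbf N^m:\delta(\mathbf y)\ge\mathbf r\}$ depends only on the pattern. It contains $\mathbf x$, because $\delta(\mathbf x)=\mathbf z-m\mathbf r$. Choose a minimal element $\mathbf y$ of $S$ with $\mathbf y\le\mathbf x$.

Lower each exponent from $x_i$ to $x_i-y_i$. Replace $W_0,\dots,W_{m-1}$ by maneuvers with the same ends and progress $\mathbf r$, and replace $W_m$ by the maneuver with the same ends and progress $\delta(\mathbf y)$. The result has the form (2) and total progress $\mathbf z$. The maneuvers and the change in cost are determined by the pattern and $\mathbf y$. By Dickson's lemma, there are finitely many such pairs. ∎

### Remarks

- Benjamin observes that the costs need not be integers. We used integrality only for the existence of an optimal walk, which also holds for real costs. Cutting out cycles one at a time expresses the cost of any walk as the cost of a cycle-free walk plus a nonnegative integer combination of cycle costs. There are finitely many cycle-free walks and cycles, and cycle costs are nonnegative, so only finitely many such values lie below any given bound.

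- For $m=1$, the condition in Theorem 3 is $z\ge2r$, as in Benjamin's separate one-dimensional theorem. That theorem also takes the cycle to have the greatest ratio $s$ of progress to cost among cycles of positive progress. This refinement follows as well. Every cycle $C$ has $c(C)\ge p(C)/s$, so by Theorem 1 the minimum cost is at least $z/s-O(1)$. Conversely, making $\lfloor(z-2r)/p(C)\rfloor$ trips around a fastest cycle $C$, between two bounded maneuvers, costs $z/s+O(1)$.

## 3. IMPLEMENTATION IDEAS

The constant in Theorem 1 is easily estimated. Let $L\ge1$ bound the absolute values of the coordinates of the vectors in $A$. Then $n\le(2L+1)^m$. Cramer's rule, applied to a minimal dependent subset, allows $H=m!\,L^m$. For fixed $m$, the bound $K$ is thus polynomial in $v$ and $L$.

Because the cycles in (1) have independent progress vectors, the pattern and $\mathbf z$ determine the exponents. For fixed rules, an exact optimum can therefore be found by solving a bounded number of linear systems and keeping the cheapest solution in nonnegative integers. The list of patterns will usually be enormous, however. Our proof does not identify which cycles to use, and for that purpose Benjamin's linear program remains the practical tool.

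## 4. RESEARCH DIRECTIONS

- Can a solution of the linear program be used to shorten the list of patterns enough to make the exact method practical?
- What survives when the pieces must stay inside a region? An exchange preserves the ends of a trajectory, but may push its middle across the border.
- What is the right exact statement over $\mathbf R^m$? Theorem 1 fails there even for $m=1$. With one node and two loops of progress $1$ and $\sqrt2$, every walk with progress $d(1+\sqrt2)$ uses each loop exactly $d$ times.

## REFERENCES

Aliev, I., J. A. De Loera, F. Eisenbrand, T. Oertel and R. Weismantel. 2018. The Support of Integer Optimal Solutions. *SIAM J. Optim.* **28**, 2152–2157.

Benjamin, A. T. 1989. Turnpike Structures for Optimal Maneuvers. Ph.D. Dissertation, The Johns Hopkins University, Baltimore.

Benjamin, A. T. 1990. Graphs, Maneuvers and Turnpikes. *Opns. Res.* **38**, 202–216.

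Blondin, M., A. Finkel, S. Göller, C. Haase and P. McKenzie. 2015. Reachability in Two-Dimensional Vector Addition Systems with States Is PSPACE-Complete. *Proc. LICS 2015*. Lemma numbers refer to arXiv:1412.4259.

Bozga, M., R. Iosif and F. Konečný. 2013. The Complexity of Reachability Problems for Flat Counter Machines with Periodic Loops. arXiv:1307.5321.

Chrétienne, P. 1984. Chemins Extrémaux d'un Graphe Doublement Valué. *R.A.I.R.O. Recherche Opérationnelle* **18**, 221–245.

Dickson, L. E. 1913. Finiteness of the Odd Perfect and Primitive Abundant Numbers with $n$ Distinct Prime Factors. *Amer. J. Math.* **35**, 413–422.

Eisenbrand, F., and G. Shmonin. 2006. Carathéodory Bounds for Integer Cones. *Opns. Res. Lett.* **34**, 564–568.

Gilmore, P. C., and R. E. Gomory. 1966. The Theory and Computation of Knapsack Functions. *Opns. Res.* **14**, 1045–1074.

Gomory, R. E. 1969. Some Polyhedra Related to Combinatorial Problems. *Linear Algebra Appl.* **2**, 451–558.

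Mangasarian, O. L., and T.-H. Shiau. 1987. Lipschitz Continuity of Solutions of Linear Inequalities, Programs and Complementarity Problems. *SIAM J. Control Optim.* **25**, 583–595.

To, A. W. 2010. Parikh Images of Regular Languages: Complexity and Applications. arXiv:1002.1464.
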